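\documentclass{article}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage{fullpage}

\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bmid}{\boldsymbol{m}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Merge}{\mathrm{Merge}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Normalized Gradients Are Enough to Accelerate}
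\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a black-box reduction that turns any online linear learner with regret $\psi_T$, in any norm, into a method with error of order $\psi_T^{1+\nu}/T^{1+2\nu}$ on convex functions with $\nu$-H\"older gradients. This improves the reduction of \citet{Orabona23} by a factor $T^\nu$ and yields the optimal accelerated rates. The method makes at most nine queries per round, each returning only the direction of the gradient. It does not know the smoothness, and its error depends on a mean of local H\"older constants.
\end{abstract}

\section{Introduction}

Building on \citet{Levy17}, \citet{Orabona23} proved that an online learner with regret $\psi_T$, run on normalized gradients, minimizes a convex function with $\nu$-H\"older gradients at the rate $(\psi_T/T)^{1+\nu}$. In the Euclidean case this is $T^{-(1+\nu)/2}$, whereas the optimal rate is $T^{-(1+3\nu)/2}$. That paper leaves acceleration with parameter-free learners as an open problem.

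Several adaptive methods now attain the optimal rate, using function values or the lengths of the gradients. For smooth functions, acceleration is also known to be possible from gradient directions combined with exact low-dimensional searches \citep{RichtarikM26}. We show that a constant number of directions per round suffices, for every H\"older exponent, every norm, and every online learner. The resulting rate is $\psi_T^{1+\nu}/T^{1+2\nu}$. To our knowledge, this gives the first method that attains the optimal H\"older rates, without logarithmic factors, in the number of \emph{normalized} gradient queries. In particular, hiding the function values and the gradient lengths from an algorithm changes the Euclidean worst-case complexity by only a constant factor.

We begin with an idealized method that uses exact line searches and explains the rate. We then remove the searches, and apply the result to gradient descent, to dual averaging in $\ell_p$ norms, and to parameter-free learners.

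\section{Definitions and Setup}

Throughout, $f:\R^d\to\R$ is convex with a minimizer $\bx^\star$, and $\Delta(\bx)=f(\bx)-f(\bx^\star)$. We fix a norm $\|\cdot\|$, with dual norm $\|\cdot\|_\star$, and a subgradient $\bg(\bx)\in\partial f(\bx)$ at each point. We use the convention $0^0=1$.

\paragraph{H\"older Smoothness}
We use the standard classes of \citet{Nesterov15}.
\begin{definition}
For $\nu\in[0,1]$, the function $f$ is $(L_\nu,\nu)$-H\"older smooth if $\|\bg(\bx)-\bg(\by)\|_\star\le L_\nu\|\bx-\by\|^\nu$ whenever $\bx\ne\by$.
\end{definition}
Our bounds will involve this inequality only at pairs of points that the algorithm queries. \citet{Orabona23} works with a different local condition,
\begin{equation}
\label{eq:self}
\|\bg(\bx)\|_\star^{1+\nu}\le\Lambda(\bx)\,\Delta(\bx)^\nu,
\end{equation}
where $\Lambda(\bx)>0$ is $\alpha^\nu L(\bx)$ in his notation. His Theorem~2 bounds the error by $(\psi_T(\bx^\star)/T)^{1+\nu}$ times the geometric mean of $\Lambda$ over the iterates. We will give a guarantee under \eqref{eq:self} as well.

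\paragraph{Power Means}
For $N$ nonnegative numbers $\xi_t$ (positive if $\gamma\le0$), let $M_\gamma(\xi_t)=(\frac1N\sum_t\xi_t^\gamma)^{1/\gamma}$, and let $M_0(\xi_t)$ be their geometric mean. The mean $M_\gamma$ is nondecreasing in $\gamma$ and tends to $M_0$ as $\gamma\to0$. H\"older's inequality gives, for $\mu_1,\mu_2\ge0$ and $k>\mu_1+\mu_2$,
\begin{equation}
\label{eq:holder}
M_{1/k}\big(\xi_t^{\mu_1}\zeta_t^{\mu_2}\chi_t\big)\le M_1(\xi_t)^{\mu_1}\,M_1(\zeta_t)^{\mu_2}\,M_{1/(k-\mu_1-\mu_2)}(\chi_t)~.
\end{equation}

\paragraph{Setup}
A query at $\bx$ returns only the direction $\bq(\bx)=\bg(\bx)/\|\bg(\bx)\|_\star$. If $\bg(\bx)=0$, the oracle says so and we return the minimizer $\bx$. We therefore assume that this never happens.

An \emph{online learner} $\cA$ is a deterministic algorithm that, in round $t$, outputs $\bz_t\in\R^d$ and then receives a vector $\bl_t$. It \emph{has regret $\psi_T$} if
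\begin{equation}
\label{eq:regret}
\sum_{t=1}^T\langle\bl_t,\bz_t-\bu\rangle\le\psi_T(\bu)
\end{equation}
for all $\bu\in\R^d$ and all sequences with $\|\bl_t\|_\star\le1$. \citet{Orabona23} asks for \eqref{eq:regret} only when $\|\bl_t\|_\star=1$. The usual learners satisfy both versions, and the two are equivalent if only queries are counted. Indeed, one can replace the $\bl_t$ by independent random unit vectors with means $\bl_t$, and play the expected prediction.

\section{Warm-up: Exact Line Searches Accelerate Any Online Learner}
\label{sec:warmup}

In this section only, suppose that $f$ is $(L_\nu,\nu)$-H\"older smooth with $\nu>0$, that its sublevel sets are bounded, and that we can minimize it exactly along segments and rays. We put an online learner inside the scheme of \citet{NesterovGGD21}. A related normalized method for smooth functions is analyzed by \citet{RichtarikM26}.

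Start from $\by_1=\bz_1$. In round $t$, let $\bx_t$ minimize $f$ on the segment $[\by_t,\bz_t]$, and send $\bq(\bx_t)$ to the learner. Choose a unit vector $\bv_t$ with $\langle\bq(\bx_t),\bv_t\rangle=1$, and let $\by_{t+1}$ minimize $f$ on the ray $\{\bx_t-s\bv_t:s\ge0\}$. The gaps never increase, so we may assume that they are all positive.

Let $h_t=\langle\bq(\bx_t),\bx_t-\bx^\star\rangle$. By convexity, $h_t\ge\Delta(\bx_t)/\|\bg(\bx_t)\|_\star$. The first search ensures $\langle\bq(\bx_t),\bz_t-\bx_t\rangle\ge0$, so $\sum_th_t\le\psi_T(\bx^\star)$. For the second search, integrating the H\"older condition gives $f(\bx_t-s\bv_t)\le f(\bx_t)-s\|\bg(\bx_t)\|_\star+L_\nu s^{1+\nu}/(1+\nu)$. Minimizing over $s$,
\[
\Delta(\bx_t)-\Delta(\by_{t+1})\ge\frac{\nu}{1+\nu}L_\nu^{-1/\nu}\left(\frac{\Delta(\bx_t)}{h_t}\right)^{1+1/\nu}.
\]
Since $\xi\mapsto\xi^{-1/\nu}$ is convex and $\Delta(\bx_t)\le\Delta(\by_t)$, this implies
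\[
\Delta(\by_{t+1})^{-1/\nu}\ge\Delta(\by_t)^{-1/\nu}+\frac{L_\nu^{-1/\nu}}{1+\nu}\,h_t^{-1-1/\nu}~.
\]
Summing over $t$ and applying Jensen's inequality to the $h_t$, we get
\[
\Delta(\by_{T+1})\le(1+\nu)^\nu L_\nu\frac{\psi_T(\bx^\star)^{1+\nu}}{T^{1+2\nu}}~.
\]

This is the rate we want, but here $T$ counts exact searches. Approximating them by bisection takes a number of queries that grows with the accuracy. Standard backtracking is not available either, because it needs function values or gradient lengths. The next section obtains the same rate with a fixed number of queries per round.

\section{Accelerating under Local H\"older Smoothness with Normalized Gradients}

Algorithm~\ref{alg:main} replaces the searches by two scalars, a step length $s_t$ and a wealth $W_t$. The wealth records the part of the learner's regret that we can observe. In each round, the algorithm probes a point between $\by_t$ and $\bz_t$, takes a normalized step to $\bx_t$, and computes three numbers $\alpha_t,\beta_t,\delta_t$. They sum to one, so one of them is at least $1/3$, and each case is useful:
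\begin{itemize}
\item If $\alpha_t$ is large, then $\bx_t$ is better than $\by_t$.
\item If $\beta_t$ is large, then the wealth grows by a constant factor. The regret bound limits how often this can happen.
\item If $\delta_t$ is large, then the direction has turned over a short distance, so the gradient at $\bx_t$ is small.
\end{itemize}
In the last case we would like to keep the better of $\by_t$ and $\bx_t$, but we cannot compare them. Algorithm~\ref{alg:merge} takes the place of this comparison.

\begin{algorithm}[t]
\caption{Acceleration with Normalized Gradients}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE{An online learner $\cA$, an initial length $r>0$, an integer $k\ge4$ (by default, $k=4$)}
\STATE{Let $\by_1$ be the first prediction $\bz_1$ of $\cA$, and set $s_1=W_1=r$ and $n=0$}
\FOR{$t=1$ {\bfseries to} $T$}
\STATE{Receive $\bz_t$ from $\cA$ and set $\bp_t=(W_t\by_t+s_t\bz_t)/(W_t+s_t)$}
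\STATE{Query $\bq(\bp_t)$ and choose $\bv_t$ with $\|\bv_t\|=1$ and $\langle\bq(\bp_t),\bv_t\rangle=1$}
\STATE{Set $\bx_t=\bp_t-\frac{s_tW_t}{s_t+W_t}\bv_t$ and query $\bq_t=\bq(\bx_t)$}
\STATE{Set $\alpha_t=\langle\bq_t,\by_t-\bx_t\rangle/s_t$, \ $\beta_t=\langle\bq_t,\bz_t-\bx_t\rangle/W_t$, \ $\delta_t=1-\langle\bq_t,\bv_t\rangle$}
\STATE{Set $w_t=1/(3\max\{\alpha_t,\beta_t,\delta_t\})$}
\STATE{Send $\bl_t=w_t\bq_t$ to $\cA$ and set $W_{t+1}=(1+w_t\beta_t)W_t$}
\IF{$\alpha_t\ge\max\{\beta_t,\delta_t\}$}
\STATE{$\by_{t+1}=\bx_t$, \ $s_{t+1}=2s_t$ \hfill (descent round)}
\ELSIF{$\beta_t\ge\delta_t$}
\STATE{$\by_{t+1}=\by_t$, \ $s_{t+1}=s_t$ \hfill (wealth round)}
\ELSE
\STATE{$n\gets n+1$, \ $\by_{t+1}=\Merge_k(\by_t,\bx_t,1/n)$, \ $s_{t+1}=s_t/2$ \hfill (curvature round)}
\ENDIF
\ENDFOR
\RETURN{$\by_{T+1}$}
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\Merge_k(\by,\bx,\lambda)$}
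\label{alg:merge}
\begin{algorithmic}[1]
\REPEAT
\STATE{Set $\bmid=(1-\lambda)\by+\lambda\bx$ and query $\bq(\bmid)$}
\STATE{If $\langle\bq(\bmid),\bx-\by\rangle\le0$, overwrite $\by\gets\bmid$; otherwise, overwrite $\bx\gets\bmid$}
\UNTIL{one of the two variables $\by,\bx$ has been overwritten $k$ times}
\RETURN{$\bmid$}
\end{algorithmic}
\end{algorithm}

Let $\cD$, $\cW$, and $\cC$ be the sets of descent, wealth, and curvature rounds, and let $N=|\cC|$. For a given $\nu\in[0,1]$, the \emph{local H\"older constant} of round $t$ is
\[
L_t=\frac{\|\bg(\bx_t)-\bg(\bp_t)\|_\star}{\|\bx_t-\bp_t\|^\nu}~.
\]
From now on, all power means are taken over $t\in\cC$.

\begin{theorem}
\label{thm:main}
Let $f:\R^d\to\R$ be convex with minimizer $\bx^\star$, let $\cA$ have regret $\psi_T$, and put $\Psi=r+\psi_T(\bx^\star)$. Algorithm~\ref{alg:main} queries at most $2k+1$ normalized gradients per round, all within distance $\Psi$ of $\bx^\star$. If $T\ge20\log_2(12\Psi/r)$, then $N\ge T/20$ and, for every $\nu\in[0,1]$,
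\begin{equation}
\label{eq:fast}
f(\by_{T+1})-f(\bx^\star)\le6\cdot225^\nu\,M_{1/(k-3)}(L_t)\,\frac{\Psi^{1+\nu}}{N^{1+2\nu}}~.
\end{equation}
If in addition \eqref{eq:self} holds, then the same point satisfies
\begin{equation}
\label{eq:slow}
f(\by_{T+1})-f(\bx^\star)\le M_{1/(k-3)}\big(\Lambda(\bx_t)\big)\left(\frac{6\Psi}{N}\right)^{1+\nu}.
\end{equation}
\end{theorem}

With $k=4$, there are at most nine queries per round, and \eqref{eq:fast} gives
\begin{equation}
\label{eq:simple}
f(\by_{T+1})-f(\bx^\star)=O\left(\bar L\,\frac{(r+\psi_T(\bx^\star))^{1+\nu}}{T^{1+2\nu}}\right),\qquad\bar L=\frac1T\sum_{t=1}^TL_t,
\end{equation}
with an absolute constant. If $f$ is $(L_\nu,\nu)$-H\"older smooth, then $\bar L\le L_\nu$. The updates do not use $\nu$, $L_\nu$, $\psi_T$, or a target accuracy, and a very small $r$ costs only the logarithmic threshold on $T$.

Larger values of $k$ move the mean toward the geometric mean without changing the constants. When gradient lengths are available, as in \citet{Orabona23}, Theorem~\ref{thm:norms} below gives a mean that is at most the geometric one. Note that our means run over the curvature rounds, which are a constant fraction of all rounds, whereas his runs over all rounds.

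\begin{remark}
Condition \eqref{eq:self} alone does not permit acceleration, which is why \eqref{eq:fast} is stated in terms of $L_t$. For $\nu=1$, compare \citet{GoujaudTD22}. Take the Euclidean norm, $d=T+1$, $\bx^\star\in\{\pm R/\sqrt d\}^d$, and $f(\bx)=\|\bx-\bx^\star\|_\infty^{1+\nu}/(1+\nu)$. Then \eqref{eq:self} holds with $\Lambda=2$. At each query $\bx$, an adversary picks the undecided coordinate with the largest $|x_i|$ and gives $x_i^\star$ the opposite sign. The decided coordinates then determine $f(\bx)$ and a subgradient. Treating the output as one more query shows that every deterministic first-order method with $T$ queries has error at least $\frac12(R/\sqrt{T+1})^{1+\nu}$ on one of these functions.
\end{remark}

The proof of Theorem~\ref{thm:main} needs four lemmas. About the update of $\by_t$, the first three use only that $\by_{t+1}$ lies on the segment $[\by_t,\bx_t]$.

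By the definition of $\bx_t$,
\[
\frac{\by_t-\bx_t}{s_t}+\frac{\bz_t-\bx_t}{W_t}=\bv_t,\qquad\text{and hence}\qquad\alpha_t+\beta_t+\delta_t=1~.
\]
It follows that $w_t\in(0,1]$ and $w_t\beta_t=w_t-w_t\alpha_t-w_t\delta_t\ge-2/3$. So $W_{t+1}\ge W_t/3>0$, the algorithm is well defined, and $\|\bl_t\|_\star\le1$. Write
\[
\bg_t=\bg(\bx_t),\qquad a_t=\frac{w_t}{\|\bg_t\|_\star},\qquad h_t=w_t\langle\bq_t,\bx_t-\bx^\star\rangle~.
\]
Convexity gives
\begin{equation}
\label{eq:gap}
0\le a_t\Delta(\bx_t)\le h_t~.
\end{equation}

The first lemma contains everything we need from the learner.

\begin{lemma}
\label{lem:budget}
We have $\sum_{t=1}^Th_t\le\Psi$. All query points and all $\by_t$ are within distance $\Psi$ of $\bx^\star$, and $s_t\le12\Psi$ for $t\le T+1$. Moreover, $N\ge T/10-\log_2(12\Psi/r)$.
\end{lemma}
\begin{proof}
The regret in round $t$ is $\langle\bl_t,\bz_t-\bx^\star\rangle=w_t\beta_tW_t+h_t=W_{t+1}-W_t+h_t$. Summing and using \eqref{eq:regret},
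\begin{equation}
\label{eq:wealth}
W_{T+1}+\sum_{t=1}^Th_t\le\Psi,
\end{equation}
which proves the first claim.

Fix $t\le T$. Consider the loss sequence that begins with $\bl_1,\dots,\bl_{t-1}$, continues with a dual unit vector $\bl$ such that $\langle\bl,\bz_t-\bx^\star\rangle=\|\bz_t-\bx^\star\|$, and ends with zeros. On this sequence, the first $t$ predictions of $\cA$ are still $\bz_1,\dots,\bz_t$. Thus \eqref{eq:regret} and $h_i\ge0$ give
\[
W_t+\|\bz_t-\bx^\star\|\le\Psi~.
\]
So both $\bz_t$ and $\bz_t-W_t\bv_t$ lie in the ball of radius $\Psi$ around $\bx^\star$. Now $\bp_t\in[\by_t,\bz_t]$ and $\bx_t\in[\by_t,\bz_t-W_t\bv_t]$, while $\by_{t+1}$ and the queries of $\Merge_k$ lie in $[\by_t,\bx_t]$. Since $\by_1=\bz_1$, induction shows that all these points are in the ball.

The step length grows only in descent rounds. In such a round, $s_t/3\le\langle\bq_t,\by_t-\bx_t\rangle\le2\Psi$, so $s_{t+1}\le12\Psi$. Also, $s_1=r\le\Psi$.

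It remains to count the rounds. Let $b=\log_2(12\Psi/r)$. From $s_{T+1}=2^{|\cD|-N}r\le12\Psi$ we get $|\cD|\le N+b$. The wealth is multiplied by $4/3$ in a wealth round, and by at least $1/3\ge(4/3)^{-4}$ in any other round. Since $W_{T+1}\le\Psi$ by \eqref{eq:wealth}, and $(4/3)^3\ge2$, we get $|\cW|\le4(|\cD|+N)+3b$. Therefore $T\le5(|\cD|+N)+3b\le10N+8b$.
\end{proof}

The second lemma says what descent and curvature rounds achieve.

\begin{lemma}
\label{lem:round}
If $t\in\cD$, then $\Delta(\by_t)-\Delta(\bx_t)\ge s_t/(3a_t)$. If $t\in\cC$, then $1/a_t\le6L_ts_t^\nu$, and under \eqref{eq:self} also $1/a_t\le6^{1+\nu}\Lambda(\bx_t)h_t^\nu$.
\end{lemma}
\begin{proof}
If $t\in\cD$, then $\alpha_t=1/(3w_t)$, so $f(\by_t)-f(\bx_t)\ge\langle\bg_t,\by_t-\bx_t\rangle=\|\bg_t\|_\star s_t\alpha_t=s_t/(3a_t)$.

Let $t\in\cC$ and $e_t=\|\bg_t-\bg(\bp_t)\|_\star$. Since $\|\bx_t-\bp_t\|\le s_t$, we have $e_t\le L_ts_t^\nu$. By the choice of $\bv_t$,
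\[
\langle\bg_t,\bv_t\rangle\ge\|\bg(\bp_t)\|_\star-e_t\ge\|\bg_t\|_\star-2e_t,
\]
that is, $\delta_t\|\bg_t\|_\star\le2e_t$. As $w_t=1/(3\delta_t)$, we get $1/a_t=3\delta_t\|\bg_t\|_\star\le6L_ts_t^\nu$.

Finally, $\delta_t\le2$ gives $\|\bg_t\|_\star\ge1/(6a_t)$. With \eqref{eq:self} and \eqref{eq:gap}, this yields $(6a_t)^{-1-\nu}\le\Lambda(\bx_t)(h_t/a_t)^\nu$, which is the last claim.
\end{proof}

So a descent round is useful when the step is long, and a curvature round is useful when the step is short. The third lemma connects the two: the step cannot often be long in curvature rounds unless it is often long in descent rounds.

\begin{lemma}
\label{lem:steps}
Let $t\le T$ and $0\le c_1\le\dots\le c_t\le c$. Then
\[
\sum_{i\in\cD,\,i\le t}\sqrt{c_is_i}\le\sqrt{3c\Psi}\qquad\text{implies}\qquad\sum_{i\in\cC,\,i\le t}\sqrt{c_is_i}\le15\sqrt{c\Psi}~.
\]
\end{lemma}
\begin{proof}
Call the two sums $S_\cD$ and $S_\cC$, and put $c_0=0$. The update of $s_i$, summation by parts, and $s_i\le12\Psi$ give
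\[
\Big(1-\tfrac1{\sqrt2}\Big)S_\cC-(\sqrt2-1)S_\cD=\sum_{i=1}^t\sqrt{c_i}\,\big(\sqrt{s_i}-\sqrt{s_{i+1}}\big)\le\sum_{i=1}^t\big(\sqrt{c_i}-\sqrt{c_{i-1}}\big)\sqrt{s_i}\le\sqrt{12c\Psi}~.
\]
Hence $S_\cC\le\sqrt2\,S_\cD+(2+\sqrt2)\sqrt{12c\Psi}\le(\sqrt6+12)\sqrt{c\Psi}\le15\sqrt{c\Psi}$.
\end{proof}

Averaging two points guarantees the arithmetic mean of their gaps. The last lemma shows that a few directions guarantee a power mean of lower order.

\begin{lemma}
\label{lem:merge}
For $\lambda\in[0,1]$, $\Merge_k(\by,\bx,\lambda)$ makes at most $2k-1$ queries, and its output $\bmid$ satisfies
\[
\Delta(\bmid)^{1/k}\le(1-\lambda)\Delta(\by)^{1/k}+\lambda\Delta(\bx)^{1/k}~.
\]
\end{lemma}
\begin{proof}
Each query overwrites one variable, which gives the count. Let $Y$ and $X$ be the initial values of $\Delta(\by)$ and $\Delta(\bx)$. In each iteration, convexity gives
\[
f(\by)\ge f(\bmid)-\lambda\langle\bg(\bmid),\bx-\by\rangle,\qquad f(\bx)\ge f(\bmid)+(1-\lambda)\langle\bg(\bmid),\bx-\by\rangle~.
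\]
So overwriting a variable never increases its function value. In particular, $\Delta(\by)\le Y$ and $\Delta(\bx)\le X$ throughout.

Suppose that $\by$ is the variable overwritten $k$ times, so that the output is its final value. The other case follows by exchanging $(\by,1-\lambda)$ with $(\bx,\lambda)$. If $Y\le X$, the output has gap at most $Y=\min\{X,Y\}$, and we are done. Let $Y>X$. Each time $\by$ is overwritten, Jensen's inequality gives $\Delta(\bmid)-X\le(1-\lambda)(\Delta(\by)-X)$. So the gap of the output is at most
\[
(1-\lambda)^kY+\big(1-(1-\lambda)^k\big)X\le\sum_{j=0}^k\binom kj(1-\lambda)^j\lambda^{k-j}\,Y^{\frac jk}X^{\frac{k-j}k}=\big((1-\lambda)Y^{1/k}+\lambda X^{1/k}\big)^k~.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The claims about the queries and about $N$ follow from Lemmas~\ref{lem:budget} and~\ref{lem:merge}.

We introduce weights $\pi_t$ that measure the contraction due to the descent rounds from time $t$ onward. Set $\pi_{T+1}=1$ and, going backward,
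\[
\pi_t=\frac{3h_t}{3h_t+s_t}\,\pi_{t+1}\quad\text{if }t\in\cD,\qquad\pi_t=\pi_{t+1}\quad\text{otherwise}.
\]
Then $0\le\pi_1\le\dots\le\pi_{T+1}=1$. For $t\in\cD$, Lemma~\ref{lem:round} and \eqref{eq:gap} give
\[
3h_t\big(\Delta(\by_t)-\Delta(\bx_t)\big)\ge s_th_t/a_t\ge s_t\Delta(\bx_t),
\]
and so $\pi_{t+1}\Delta(\by_{t+1})\le\pi_t\Delta(\by_t)$. For $t\in\cW$, this last inequality holds with equality.

Let $n_t$ be the number of curvature rounds before round $t$, and let $E_t=n_t(\pi_t\Delta(\by_t))^{1/k}$. We have just shown that $E_{t+1}\le E_t$ for $t\notin\cC$. For $t\in\cC$, Lemma~\ref{lem:merge} with $\lambda=1/(n_t+1)$ gives $E_{t+1}\le E_t+(\pi_t\Delta(\bx_t))^{1/k}$. Since $E_1=0$ and $E_{T+1}=N\Delta(\by_{T+1})^{1/k}$, summing and using \eqref{eq:gap} yields
\begin{equation}
\label{eq:mean}
\Delta(\by_{T+1})\le M_{1/k}\big(\pi_t\Delta(\bx_t)\big)\le M_{1/k}\big(\pi_th_t/a_t\big)~.
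\end{equation}

Next, we bound the weighted step lengths. For $t\in\cD$ we have $\pi_ts_t=3h_t(\pi_{t+1}-\pi_t)$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:budget}, $\sum_{t\in\cD}\sqrt{\pi_ts_t}\le\sqrt{3\Psi}$. Lemma~\ref{lem:steps} with $c_t=\pi_t$ and $c=1$, and Lemma~\ref{lem:budget}, now give
\[
M_1\big(\sqrt{\pi_ts_t}\big)\le\frac{15\sqrt\Psi}{N},\qquad M_1(h_t)\le\frac\Psi N~.
\]

For $t\in\cC$, Lemma~\ref{lem:round} and $\pi_t\le\pi_t^\nu$ give $\pi_th_t/a_t\le6\,h_t\,(\sqrt{\pi_ts_t})^{2\nu}L_t$. We insert this in \eqref{eq:mean} and apply \eqref{eq:holder} with $\mu_1=1$ and $\mu_2=2\nu$:
\[
\Delta(\by_{T+1})\le6\,\frac\Psi N\left(\frac{15\sqrt\Psi}{N}\right)^{2\nu}M_{1/(k-1-2\nu)}(L_t)~.
\]
Since $k-1-2\nu\ge k-3$, this proves \eqref{eq:fast}.

Under \eqref{eq:self}, Lemma~\ref{lem:round} also gives $\pi_th_t/a_t\le(6h_t)^{1+\nu}\Lambda(\bx_t)$ for $t\in\cC$. Then \eqref{eq:mean} and \eqref{eq:holder} with $\mu_1=1+\nu$ and $\mu_2=0$ prove \eqref{eq:slow}, because $k-1-\nu\ge k-3$.
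\end{proof}

\paragraph{Using the Gradient Lengths}
Suppose that the oracle returns $\bg(\bx)$ itself. Then $a_t$ is known, and a weighted average can replace $\Merge_k$. This reduces the cost to two gradients per round, and gives the mean $M_{-1/3}$, which is at most the geometric mean.

\begin{theorem}
\label{thm:norms}
Let $A_t=\sum_{i\le t}a_i$, with $A_0=0$. In the wealth and curvature rounds of Algorithm~\ref{alg:main}, set instead $\by_{t+1}=(A_{t-1}\by_t+a_t\bx_t)/A_t$. In the setting of Theorem~\ref{thm:main}, if $T\ge20\log_2(12\Psi/r)$, then $N\ge T/20$ and, for every $\nu\in[0,1]$,
\[
f(\by_{T+1})-f(\bx^\star)\le12\cdot900^\nu\,M_{-1/3}(L_t)\,\frac{\Psi^{1+\nu}}{N^{1+2\nu}}~.
\]
Under \eqref{eq:self}, the error is also at most $M_{-1/3}(\Lambda(\bx_t))\,(6\Psi/N)^{1+\nu}$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:budget}--\ref{lem:steps} still apply. In particular, $N\ge T/20$ and $L_t>0$ for $t\in\cC$. For $t\notin\cD$, Jensen's inequality and \eqref{eq:gap} give $A_t\Delta(\by_{t+1})\le A_{t-1}\Delta(\by_t)+h_t$. For $t\in\cD$, Lemma~\ref{lem:round} and \eqref{eq:gap} give the same inequality with $A_{t-1}s_t/(3a_t)$ subtracted from the right side. Summing,
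\begin{equation}
\label{eq:cert}
A_T\Delta(\by_{T+1})+\sum_{t\in\cD}\frac{A_{t-1}s_t}{3a_t}\le\Psi~.
\end{equation}
Thus $\Delta(\by_{T+1})\le\Psi/A_T$, and it remains to bound $A_T$ from below.

By \eqref{eq:cert} and the Cauchy--Schwarz inequality, $\sum_{i\in\cD,\,i\le t}\sqrt{A_{i-1}s_i}\le\sqrt{3\Psi A_t}$ for every $t\le T$. Apply Lemma~\ref{lem:steps} with $c=A_t$, taking $c_i=A_{i-1}$ for $i\in\cD$ and $c_i=A_i$ otherwise. We obtain
\[
K_t:=\sum_{i\in\cC,\,i\le t}\sqrt{A_is_i}\le15\sqrt{\Psi A_t}~.
\]
For positive $b_1,\dots,b_m$ with partial sums $B_i$ and for $\gamma\in[0,1)$, comparison with an integral gives $\sum_ib_iB_i^{-\gamma}\le B_m^{1-\gamma}/(1-\gamma)$. Using this twice, we get $\sum_{t=1}^Ta_tA_t^{-\nu/2}\le2A_T^{1-\nu/2}$ and
\[
\sum_{t\in\cC}A_t^{1/4}\sqrt{s_t}\le\big(15\sqrt\Psi\big)^{1/2}\sum_{t\in\cC}\frac{\sqrt{A_ts_t}}{\sqrt{K_t}}\le2\big(15\sqrt\Psi\,K_T\big)^{1/2}\le30\sqrt\Psi\,A_T^{1/4}~.
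\]
For $t\in\cC$, Lemma~\ref{lem:round} says that $1/L_t\le6\,(a_tA_t^{-\nu/2})\,(A_t^{1/4}\sqrt{s_t})^{2\nu}$. H\"older's inequality then gives
\[
\frac{N^{1+2\nu}}{M_{-1/(1+2\nu)}(L_t)}=\Big(\sum_{t\in\cC}L_t^{-\frac1{1+2\nu}}\Big)^{1+2\nu}\le12A_T^{1-\nu/2}\big(30\sqrt\Psi\,A_T^{1/4}\big)^{2\nu}=12\,(900\Psi)^\nu A_T~.
\]
Similarly, under \eqref{eq:self} we have $1/\Lambda(\bx_t)\le6^{1+\nu}a_th_t^\nu$ for $t\in\cC$, so
\[
\frac{N^{1+\nu}}{M_{-1/(1+\nu)}(\Lambda(\bx_t))}=\Big(\sum_{t\in\cC}\Lambda(\bx_t)^{-\frac1{1+\nu}}\Big)^{1+\nu}\le6^{1+\nu}\Psi^\nu A_T~.
\]
Both means have order at most $-1/3$, which completes the proof.
\end{proof}

We now apply Theorem~\ref{thm:main}, in the form \eqref{eq:simple}, to specific learners. Let $R=\|\bz_1-\bx^\star\|$.

\paragraph{Online Gradient Descent}
In the Euclidean norm, $\bv_t=\bq(\bp_t)$. The update $\bz_{t+1}=\bz_t-\rho\bl_t/\sqrt T$ has regret $\psi_T(\bx^\star)=\frac{\sqrt T}2(R^2/\rho+\rho)$ \citep[see, e.g.,][]{Orabona19}. Take $r=\rho\sqrt T/2$. For $T\ge20\log_2(24+12R^2/\rho^2)$, we obtain
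\[
f(\by_{T+1})-f(\bx^\star)=O\left(\frac{\bar L\,(R^2/\rho+\rho)^{1+\nu}}{T^{(1+3\nu)/2}}\right).
\]
If $\rho\ge R$ and $f$ is $(L_\nu,\nu)$-H\"older smooth, this is $O(L_\nu\rho^{1+\nu}/T^{(1+3\nu)/2})$ for all $T\ge104$. In high dimension, this is the optimal rate for problems with $R\le\rho$, even among methods that know $\nu$ and $L_\nu$ and see values and full gradients \citep{NemirovskiiN85,Nesterov15}.

\paragraph{FTRL/DA}
Algorithm~\ref{alg:main} uses $T$ only to stop. Dual averaging, $\bz_t=\bz_1-\frac\rho{\sqrt t}\sum_{i<t}\bl_i$, has regret $\sqrt T(R^2/(2\rho)+\rho)$ for every $T$ \citep[see, e.g.,][]{Orabona19}. With $r=\rho$, it therefore gives the same rate at all times past the threshold in Theorem~\ref{thm:main}.

The reduction does not need a strongly convex regularizer. Consider the $\ell_p$ norm with $2\le p<\infty$ and $1/p+1/p'=1$. Let $\Phi(\btheta)=\|\btheta\|_{p'}^{p'}/p'$ and $\btheta_t=-\sum_{i\le t}\bl_i$, and play $\bz_t=\bz_1+\eta\nabla\Phi(\btheta_{t-1})$. The derivative of $|\xi|^{p'}/p'$ is $(p'-1)$-H\"older with constant at most $2$, so $\Phi(\btheta_t)\le\Phi(\btheta_{t-1})-\langle\bl_t,\nabla\Phi(\btheta_{t-1})\rangle+2$. Summing and using Young's inequality,
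\[
\sum_{t=1}^T\langle\bl_t,\bz_t-\bx^\star\rangle\le\langle\btheta_T,\bx^\star-\bz_1\rangle-\eta\Phi(\btheta_T)+2\eta T\le\frac{R^p}{p\,\eta^{p-1}}+2\eta T~.
\]
For $\rho\ge R$, take $\eta=\rho T^{-1/p}$ and $r=\eta T$. Then $\Psi\le4\rho T^{1-1/p}$, and for $T\ge112$,
\[
f(\by_{T+1})-f(\bx^\star)=O\left(\frac{\bar L\,\rho^{1+\nu}}{T^{\nu+(1+\nu)/p}}\right).
\]
This is the exponent in the lower bound of \citet{GuzmanN15} for minimization over $\ell_p$ balls. In an arbitrary norm, even the learner that always plays $\bz_1$ is useful: its regret is $TR$, which gives the rate $O(\bar L(R+r/T)^{1+\nu}/T^\nu)$.

\paragraph{Parameter-free Version}
In the Euclidean norm, for every $r>0$ there are learners that do not know $R$ and have regret $\psi_T(\bx^\star)=O\big(\sqrt T\,(r+R\sqrt{\ln(e+R/r)})\big)$ \citep{McMahanO14,ZhangCP22}. With such a learner, once $T$ exceeds an absolute constant times $\ln(e+R/r)$,
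\[
f(\by_{T+1})-f(\bx^\star)=O\left(\frac{\bar L\,\big(r+R\sqrt{\ln(e+R/r)}\big)^{1+\nu}}{T^{(1+3\nu)/2}}\right).
\]
This is the parameter-free bound of \citet{Orabona23} divided by $T^\nu$. It answers his question about accelerating parameter-free learners, and the learner needs no modification.

\section{Related Work}

The analysis of normalized gradient descent through the quantities $\langle\bq(\bx_t),\bx_t-\bx^\star\rangle$ is classical \citep[Section~3.2]{Nesterov04}. \citet{Levy17} showed that the method adapts to smoothness, \citet{Grimmer19} treated H\"older smoothness, and \citet{Orabona23} gave the black-box form and the dependence on a mean of local constants. Recently, \citet{TakezawaG26} analyzed the last iterate, and \citet{Kwon26} applied the reduction to new parameter-free learners. None of these H\"older rates is accelerated.

The closest work on acceleration without gradient lengths is that of \citet{RichtarikM26}. For smooth convex functions, they analyze a normalized form of Nemirovski's subspace method, which combines gradient directions with exact searches, and they give a near-optimal method for a comparison oracle. Our warm-up is of the same kind, and we do not claim its idea. Theorem~\ref{thm:main} replaces the searches by a fixed number of queries, and covers all H\"older exponents, norms, and learners, with local constants. Other accelerated comparison methods include those of \citet{LobanovGK24} and the randomized method in \citet{Focus26}. They compare function values, which our algorithm never does.

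With a full first-order oracle, \citet{Nesterov15} and \citet{LiL23} obtain the optimal H\"older rates given a target accuracy. \citet{RenXD25}, \citet{JiangTZ26}, and \citet{KuruzovVDG26} dispense with this input. The last two also adapt to growth conditions, which we do not study. The Euclidean method of \citet{KuruzovVDG26} has no multiplicative logarithm in the unknown distance. So, when values and full gradients are available, its worst-case bound is better than our parameter-free example by that factor.

Accelerated conversions from online learning appear in \citet{Cutkosky19}, \citet{KavisLBC19}, and, for H\"older smoothness, \citet{ZhaoYLZ25}. They use unnormalized gradients, and need learners whose regret adapts to the sizes of the losses or to the errors of optimistic hints. Our reduction needs only the worst-case bound \eqref{eq:regret}.

Several parts of Algorithm~\ref{alg:main} have precedents. Coupling a descent sequence with a regret minimizer is the viewpoint of \citet{AllenZhuO17}. Using one query to choose a step and a second one to update the learner is an extragradient pattern, also found in \citet{KavisLBC19}. \citet{CarmonHJJS22} remove the bisection from Monteiro--Svaiter acceleration by multiplicative updates and damping. Rounds that update the model without moving the iterate are the null steps of bundle methods, and \citet{KuruzovVDG26} combine them with multiplicative updates of the extrapolation weight. The idea of a wealth that is kept positive comes from coin betting \citep{OrabonaP16}. As far as we know, the three-way split based on $\alpha_t+\beta_t+\delta_t=1$ and the power-mean merge of Lemma~\ref{lem:merge} are new.

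\section{Conclusion and Open Problems}

A worst-case regret bound and a constant number of gradient directions per round suffice for acceleration under unknown H\"older smoothness. Our numerical constants are large, and we have not tried to optimize them.

We do not know whether the factor $\sqrt{\ln(e+R/r)}$ in the parameter-free example can be removed, for all $\nu$ at once, when only directions are observed. It is also open how much error in the directions the reduction can tolerate. In particular, our proof uses $h_t\ge0$ in every round, so the stochastic case will need a different argument.

\end{document}
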